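# THE COST OF CONNECTEDNESS IN MINIMAX THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological minimax theorems rest on a lemma that turns good responses to single strategies into one good response to $k$ given strategies. We determine how many oracle calls this lemma requires when the payoff $F(x,y)\in[0,1]$ is affine in $y$, and is quasiconvex and $2^n$-Lipschitz in $x$ along given paths. For fixed accuracy $\varepsilon<1/2$, as $k,n\to\infty$ with $\log k=n^{o(1)}$, the answer is $n^{(1+o(1))\log_2k}$, for both deterministic and randomized algorithms. With convexity in $x$ it is polynomial. We also treat discretized games with paths on both sides, without assuming affinity. For these the lemma belongs to the local search class PLS, while the saddle-value theorem and Brouwer's theorem are incomparable under black-box reductions.

*Key words and phrases.* Topological minimax theorem, $\alpha$-connectedness, oracle complexity, local search, fixed points.

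## 1. Introduction

For a function $F:C\times D\to[0,1]$ put

$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad \gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y).$$

The equality $\eta=\gamma$ has been proved by three methods: separation, fixed points and connectedness. The third goes back to Wu [22]. Tuy [19], [20] developed it into a theorem containing that of Sion [17]; see also [18], [11], and [23], [10] for geodesic spaces. Its core is Lemma 1 of [20]. Under connectedness and semi-continuity assumptions, that lemma provides, for any $\alpha<\gamma$ and $a_1,\dots,a_k\in C$, a single $y$ with $F(a_i,y)\ge\alpha$ for all $i$.

Tuy stresses that his proof uses neither separation nor fixed points. One may ask whether this is a feature of the proof only, or whether the principle itself differs from the other two. Computation gives the question an exact meaning. Separation leads to polynomial algorithms [5]. Brouwer's theorem leads to the class PPAD [15], and min-max problems with no convexity need exponentially many queries even for approximate stationary points [1]. The algorithm of [23] assumes geodesic convexity-concavity. We know of no earlier determination of the cost of the connectedness principle.

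We use the following quantitative form of Tuy's assumptions. A *path game* consists of $F$ and mappings $u_{ab}:[0,1]\to C$, $v_{cd}:[0,1]\to D$, leading from $a$ to $b$ and from $c$ to $d$, for all $a,b\in C$ and $c,d\in D$. They must satisfy

$$F(u_{ab}(\lambda),y)\le\max\{F(a,y),F(b,y)\},\tag{1}$$

$$F(x,v_{cd}(\lambda))\ge\min\{F(x,c),F(x,d)\},\tag{2}$$

and both left sides must be $L$-Lipschitz in $\lambda$, where $L\ge1$. The game is *affine* if $D$ is convex, each $F(x,\cdot)$ is affine, and the $v_{cd}$ are line segments. Affinity in $y$ is the situation of Lagrangian duality, the application pursued in [20], [21].

**The intersection problem.** *Given a path game, a response mapping $\rho:C\to D$, points $a_1,\dots,a_k\in C$ and numbers $\alpha,\varepsilon$, find either $x$ with $F(x,\rho(x))<\alpha$, or $y$ with*

$$F(a_i,y)\ge\alpha-\varepsilon\qquad(i=1,\dots,k).\tag{3}$$

When $\rho$ is a best response, the first outcome proves that $\gamma<\alpha$. An algorithm starts with the points $a_i$. A *call* evaluates $F$, $\rho$, $u$ or $v$ at points already obtained, the parameter of $u$ being rational. Only calls are counted.

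Our main result, proved in Sections 2 and 3, concerns affine games with $L=2^n$ and fixed $\varepsilon\in(0,1/2)$. As $k,n\to\infty$ with $\log k=n^{o(1)}$, the optimal number of calls is

$$n^{(1+o(1))\log_2k}.$$

So replacing convexity by connectedness has a superpolynomial price, and in the affine case that price is exactly quasi-polynomial.

Section 4 drops affinity and considers discretized games. There the intersection problem reduces to local search. The saddle-value problem is strictly harder than local search and is incomparable with Brouwer's problem, both in the black-box sense. Section 5 gives an application to multipliers. We do not determine the optimal number of calls for games that are not affine.

## 2. The basic lemmas

In this section the game is affine and $\delta\in(0,1)$ is fixed. Put $\nu=\lceil\log_2(L/\delta)\rceil$.

For $p,q\in C$ and $w\in[0,1]$, we look for a point on the path from $p$ to $q$ that is nearly as good as the lottery choosing $q$ with probability $w$ and $p$ otherwise. Let

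$$e_y(\lambda)=F(u_{pq}(\lambda),y)-(1-w)F(p,y)-wF(q,y).$$

We say that $y$ *objects* to $\lambda$ if $e_y(\lambda)>\delta$. By (1), this forces $F(p,y)\ne F(q,y)$. The objection *points right* if $F(p,y)>F(q,y)$, and *points left* otherwise.

A *bisection* keeps an interval, initially $[0,1]$, and proposes its midpoint. When it receives an objection to the proposal, it keeps the half to which the objection points.

**Lemma 1.** *In an affine path game, a bisection receives at most $\nu-1$ objections.*

*Proof.* The function $e_y(\lambda)$ is affine in $y$ and $L$-Lipschitz in $\lambda$. If an objection $y$ to $\lambda$ points right, then $e_y(1)\le0$, so $1-\lambda>\delta/L$. If it points left, then $e_y(0)\le0$, so $\lambda>\delta/L$.

Suppose that $y$ objects to $\lambda$ and $y'$ objects to $\lambda'$, in opposite directions, with $|\lambda-\lambda'|\le\delta/L$. Then $e_y(\lambda)>0$ and $e_{y'}(\lambda)>0$. Some $z$ on the segment $[y,y']$ has $F(p,z)=F(q,z)$. But $e_z(\lambda)>0$, contrary to (1). So opposite objections are more than $\delta/L$ apart.

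The left end of the current interval is $0$ or has received an objection pointing right. The right end is $1$ or has received one pointing left. After $j\ge1$ objections its length therefore satisfies $2^{-j}>\delta/L$, which gives $j<\nu$. □

For $k\ge2$, let $\mathcal T_k$ be the binary tree with nodes $1,\dots,2k-1$, in which each $j<k$ has the children $2j$ and $2j+1$. It has $k$ leaves and height $\lceil\log_2k\rceil$.

**Lemma 2.** *Let the path game be affine, let $h=\lceil\log_2k\rceil$, and let $(w_1,\dots,w_k)$ be a probability vector. With $O(k(2\nu)^h)$ calls one can find $x\in C$ such that $y=\rho(x)$ satisfies*

$$F(x,y)\le\sum_{i=1}^kw_iF(a_i,y)+h\delta.\tag{4}$$

*Proof.* Place the points $a_i$ and the weights $w_i$ at the leaves of $\mathcal T_k$. Let $\omega_j$ be the total weight of the leaves below node $j$. Each node will hold a point $x_j$.

An inner node $j$ runs a bisection with $p=x_{2j}$, $q=x_{2j+1}$ and $w=\omega_{2j+1}/\omega_j$, taking $w=0$ if $\omega_j=0$. Its point is $x_j=u_{pq}(\lambda)$, where $\lambda$ is the current proposal.

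In each round compute $y=\rho(x_1)$ and all the values $F(x_j,y)$. If $y$ objects at some inner node, advance the bisection at one such node and restart the bisections at its proper ancestors. A round costs $O(k)$ calls.

If $y$ objects nowhere, then

$$\omega_jF(x_j,y)\le\omega_{2j}F(x_{2j},y)+\omega_{2j+1}F(x_{2j+1},y)+\omega_j\delta\qquad(j<k).$$

Summing these inequalities gives (4) with $x=x_1$, since $\sum_{j<k}\omega_j\le h$.

To count the rounds, let $T_j$ be the number of objections acted on in the subtree of $j$, up to any given time. The bisection at $j$ has been started $1+T_{2j}+T_{2j+1}$ times. By Lemma 1,

$$T_j+1\le\nu\,(1+T_{2j}+T_{2j+1}).$$

Since $T_j=0$ at the leaves, induction on the height gives $T_1+1\le(2\nu)^h$. □

*Remark 1.* By Lemma 1, some point of each path meets no objection at all. Thus an affine path game is, up to $\delta$, convex in $x$ in the sense of Fan [4]. The difficulty is to find these points when objections can be learned only from $\rho$.

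## 3. Complexity theorems

**Theorem 1.** *Let $k\ge2$, $0<\varepsilon<1$, $h=\lceil\log_2k\rceil$ and $\nu=\lceil\log_2(2hL/\varepsilon)\rceil$. For affine path games, the intersection problem can be solved deterministically with*

$$O\big(k^2\log(2/\varepsilon)\,(2\nu)^h\big)$$

*calls.*

*Proof.* We use the classical method of centres of gravity. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$, and take $\delta=\varepsilon/(2h)$. For any $w\in\Delta$, Lemma 2 either finds $x$ with $F(x,\rho(x))<\alpha$, in which case we stop, or finds $y$ whose vector $g=(F(a_i,y))_i$ satisfies $\langle w,g\rangle\ge\alpha-\varepsilon/2$.

Suppose $y^1,\dots,y^t$ have been found, with vectors $g^1,\dots,g^t$. If

$$\min_{w\in\Delta}\max_{s\le t}\langle w,g^s\rangle\ge\alpha-\varepsilon,$$

then von Neumann's theorem gives a convex combination of the $y^s$ satisfying (3). It can be formed with fewer than $t$ calls.

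Otherwise let $w^*$ attain the minimum, and put

$$P_t=\{w\in\Delta\mid\langle w,g^s\rangle<\alpha-\varepsilon/2\ \text{ for all }s\le t\},\qquad P_0=\Delta.$$

As $g^s\in[0,1]^k$, the set $P_t$ contains $(1-\varepsilon/2)w^*+(\varepsilon/2)\Delta$. Its volume relative to $\Delta$ is therefore at least $(\varepsilon/2)^{k-1}$.

Obtain $y^{t+1}$ by applying Lemma 2 to the centroid of $P_t$. The new inequality excludes the centroid, so Grünbaum's theorem [6] gives $\operatorname{vol}P_{t+1}\le(1-1/e)\operatorname{vol}P_t$. Hence there are $O(k\log(2/\varepsilon))$ steps. □

If $C$ is convex, the $u_{ab}$ are segments and $F$ is convex in $x$, then Lemma 2 is not needed. One takes $x=\sum w_ia_i$, up to rounding, and the factor $(2\nu)^h$ disappears. The next theorem shows that without convexity no algorithm can avoid a factor of this kind.

**Theorem 2.** *Let $h\ge1$, $k\ge2^h$ and $n\ge13h^2$ be integers. There is a random affine path game with $L=2^n$, together with points $a_1,\dots,a_k$ and a mapping $\rho$, having the following properties.*

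(i) *$D$ is compact and convex. $F$ is separately continuous and is quasiconvex along every path $u_{ab}$. Moreover, $\eta=\gamma=1$ and $F(x,\rho(x))=1$ for all $x$.*

(ii) *A randomized algorithm making at most $(n/(8h^2))^h$ calls finds $y$ with $\min_iF(a_i,y)>2^{h-1}/k$ with probability at most $1/32$.*

In particular, these games are $\alpha$-connected in the sense of [20] for every $\alpha$.

*Proof.* Put $m=\lfloor(n-1)/(2h)\rfloor$ and $\theta=3h/m$. From $n\ge13h^2$ we get $m\ge6h$ and $m\ge11n/(26h)$. Thus

$$\theta\le\tfrac12,\qquad\theta^{-1}>\frac n{8h^2},\qquad\tfrac12\,4^{-mh}\ge\frac1L.\tag{5}$$

**I. The game.** Let $C$ be the smallest set of formal terms that contains $a_1,\dots,a_k$ and contains $(p,q,\lambda)$ whenever $p,q\in C$ and $0<\lambda<1$. Put

$$u_{pq}(0)=p,\qquad u_{pq}(1)=q,\qquad u_{pq}(\lambda)=(p,q,\lambda)\quad(0<\lambda<1).$$

Give $C$ the finest topology in which all these paths are continuous. We call an ordered pair $\pi=(p,q)$ an *edge*.

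Each edge receives nested *windows* $W_0(\pi)\supset\dots\supset W_{h-1}(\pi)$. Start with $W_{-1}=[0,1)$. Divide $W_{j-1}$ into $4^m$ equal half-open intervals, and choose $W_j$ uniformly among them. These choices are made independently for the countably many edges whose terms have only rational parameters. The other edges cannot be reached by an algorithm, and their windows are fixed arbitrarily.

Let $\tau_\pi$ be the midpoint of $W_{h-1}(\pi)$. By (5), it is at distance at least $1/L$ from $0$, from $1$, and from every point outside $W_{h-1}(\pi)$.

Let $D$ consist of all functions $y:C\to[0,1]$ such that, for every edge $\pi=(p,q)$, the function $y\circ u_{pq}$ is $L$-Lipschitz, nonincreasing on $[0,\tau_\pi]$ and nondecreasing on $[\tau_\pi,1]$. This is a closed convex subset of $[0,1]^C$, hence compact. Put $F(x,y)=y(x)$. The constant function $\mathbf 1$ belongs to $D$, so $\eta=\gamma=1$. This proves (i), apart from the assertion about $\rho$.

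**II. The responses.** A *state* is a pair $(z,j)$, with $z\in C$ and a *level* $j\in\{0,\dots,h-1\}$. To define $\rho(x)$, we explore states in a fixed order, starting from $(x,0)$.

A branch ends when $z$ is one of the $a_i$. If $z=(p,q,\lambda)$, we compare $\lambda$ with $W_j(\pi)$, where $\pi=(p,q)$:

- If $\lambda$ lies to its left, mark $[0,\lambda]$ on $\pi$ and go to $(p,j)$.
- If $\lambda$ lies to its right, mark $[\lambda,1]$ on $\pi$ and go to $(q,j)$.
- If $\lambda\in W_j(\pi)$, mark $[0,1]$ on $\pi$. If also $j<h-1$, go to both $(p,j+1)$ and $(q,j+1)$.

The state is called a *miss* in the first two cases and a *hit* in the third.

If a hit occurs at level $h-1$, put $\rho(x)=\mathbf 1$. Otherwise define $y=\rho(x)$ as follows. Put $y(a_i)=1$ if $a_i$ was visited, and $y(a_i)=0$ if not. Let $K_\pi$ be the union of the marks on $\pi$. By recursion on terms, put

$$y((p,q,\lambda))=\max\{0,\ y(p)-L\lambda,\ y(q)-L(1-\lambda),\ 1-L\operatorname{dist}(\lambda,K_\pi)\},\tag{6}$$

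omitting the last entry when $K_\pi$ is empty. Every visited point has value $1$. In particular, $y(x)=1$.

We check that $y\in D$. The right side of (6) is $L$-Lipschitz in $\lambda$. At $\lambda=0$ it equals $y(p)$. Indeed, a mark closer than $1/L$ to $0$ must contain $0$, and then $p$ was visited. Likewise it equals $y(q)$ at $\lambda=1$.

If the edge has a hit, the right side is constantly $1$. Otherwise all marks are at distance at least $1/L$ from $\tau_\pi$. The right side is then the maximum of a nonincreasing function vanishing on $[\tau_\pi,1]$ and a nondecreasing function vanishing on $[0,\tau_\pi]$. So $y\in D$, and (i) is proved.

Without a hit at level $h-1$, the exploration splits at most $h-1$ times along each branch. Hence

$$\sum_{i=1}^ky(a_i)\le2^{h-1}.\tag{7}$$

Every point of $D$ obtained by the algorithm is a convex combination of responses, and (7) is preserved under convex combinations. So the algorithm can succeed only if a hit at level $h-1$ occurs.

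**III. Early hits are unlikely.** Let the algorithm make at most $Q$ calls, where $Q<\theta^{-h}$ by (5). The comparison made at the first visit to a state is called a *test* on the corresponding edge. By (6), everything the algorithm learns is determined by the outcomes of the tests. At most $Q$ edges are tested, because each tested term was produced by a call to $u$.

List chronologically the tests on $\pi$ whose level is at least $j$. Call $(\pi,j)$ *lucky* if one of the first $m$ of them has its parameter in $W_j(\pi)$.

Condition on the coins of the algorithm, on the windows of all other edges, and on $W_{j-1}(\pi)$. This determines whether $\pi$ is tested at all. It also determines the answer to every possible test other than those on $\pi$ of level at least $j$.

Until one of the listed parameters falls in $W_j(\pi)$, each listed test has only two possible outcomes, left or right. So there is a fixed set of fewer than $2^m$ numbers that $W_j(\pi)$ must meet if $(\pi,j)$ is lucky. This has conditional probability at most $2^m/4^m=2^{-m}$.

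Sum over the levels and over the edges, weighting each edge by the probability that it is tested. With $t=m/h\ge6$, the probability that some pair is lucky is at most

$$hQ2^{-m}\le h\Big(\frac t{3\cdot2^t}\Big)^h\le\frac h{32^h}\le\frac1{32}.$$

**IV. Counting the hits.** Suppose that no pair is lucky. We show that there is no hit at level $h-1$. Each state is counted once, however often it is visited.

The *starts* of level $0$ are the states $(x,0)$ with $x$ submitted to $\rho$. The starts of level $j+1$ are the states entered directly from a hit of level $j$. Introduce the following numbers:

- $s_j$, the number of starts of level $j$, and $S_j=\sum_{i\ge j}s_i$;
- $b_j$, the number of edges having a hit of level $j$;
- $r_{\pi,j}$, the number of misses of level $j$ on $\pi$.

Clearly $s_0\le Q$ and $s_{j+1}\le2b_j$.

Join each miss of level $j$ to its successor. The visited states of level $j$ then form a directed forest with out-degrees at most one. Every vertex of in-degree zero is a start. There are no more arcs than vertices, so

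$$\sum_{\text{vertices}}(\text{in-degree}-1)_+\le s_j.$$

The misses on one edge have at most two different successors between them. Grouping the arcs by edge and successor, we obtain

$$\sum_\pi(r_{\pi,j}-2)_+\le s_j.\tag{8}$$

Let $\pi$ have a hit of level $j$. Since $(\pi,j)$ is not lucky, this hit was preceded by $m$ tests of level at least $j$ with parameters outside $W_j(\pi)$. All of these are misses. Therefore

$$\sum_{i\ge j}(r_{\pi,i}-2)_+\ge m-2h\ge2m/3.$$

Together with (8), this gives $b_j\le3S_j/(2m)$.

It follows that $s_{i+1}\le3S_j/m$ for all $i\ge j$, and hence $S_{j+1}\le\theta S_j$. In particular $S_0\le Q+S_0/2$, so $S_0\le2Q$. Finally,

$$b_{h-1}\le\frac3{2m}\,\theta^{h-1}\cdot2Q\le\theta^hQ<1.$$

Thus $b_{h-1}=0$, and (ii) follows. □

The proof remains valid if the algorithm is shown each response as an entire function on $C$.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$, and let $k,n\to\infty$ with $\log k=n^{o(1)}$. For affine path games with $L=2^n$, the optimal worst-case number of calls for the intersection problem is*

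$$n^{(1+o(1))\log_2k}.$$

*This holds for deterministic algorithms, and for randomized algorithms with success probability $2/3$.*

*Proof.* For the upper bound use Theorem 1, in which $\nu=(1+o(1))n$. For the lower bound use Theorem 2 with $h=\lfloor\log_2k\rfloor$ and $\alpha=1$. No $x$ has $F(x,\rho(x))<1$, and (3) requires $\min_iF(a_i,y)>1/2\ge2^{h-1}/k$. □

## 4. Comparison with local search and fixed points

We now drop affinity and pass to finite problems. A *discrete game of size $n$* has $C=D=\{0,1\}^n$ and a payoff $F$ whose values are $n$-bit integers. Its paths $u_{ab}(t)$ and $v_{cd}(t)$ are indexed by $t=0,\dots,N$, where $N=2^n$, and have the prescribed endpoints by convention.

A *defect* is a choice of arguments at which (1) or (2) fails, or at which one step along a path changes $F$ by more than $1$. A defect can be checked with a bounded number of evaluations. We consider two search problems.

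**INTERSECTION.** Given a discrete game, $\rho:C\to D$, an integer $\alpha$ and points $a_1,\dots,a_k$ with $k\le n$, find a defect, or $x$ with $F(x,\rho(x))<\alpha$, or $y$ with

$$F(a_i,y)\ge\alpha-2\lceil\log_2k\rceil\qquad(i=1,\dots,k).\tag{9}$$

**SADDLE-VALUE.** Given a discrete game of size $n\ge3$ and mappings $\rho:C\to D$, $\sigma:D\to C$, find a defect or a pair $(x,y)$ with

$$F(x,\rho(x))-F(\sigma(y),y)\le8\lceil\log_2n\rceil.\tag{10}$$

When $\rho$ and $\sigma$ are best responses, (10) says that $(x,y)$ is an approximate saddle point.

In the *black-box* setting the data are tables, accessed by queries. A *reduction* transforms an instance of size $n$ into one of size $n^{O(1)}$. It computes each entry of the new tables with $n^{O(1)}$ queries, and converts any solution of the new instance into a solution of the old one with $n^{O(1)}$ queries.

The class PLS [9] consists of the problems reducible to *local search*: given a potential $\varphi$ and a mapping $g$ on strings, find $w$ with $\varphi(g(w))\le\varphi(w)$. The approximate form of Brouwer's theorem is complete for the class PPAD [15].

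### The intersection problem

The next lemma is Tuy's induction, arranged along the tree $\mathcal T_k$.

**Lemma 3.** *If a discrete game has no defect and $F(x,\rho(x))\ge\alpha$ for all $x$, then for every $k$ and all $a_1,\dots,a_k\in C$ some $y$ satisfies* (9).

*Proof.* Put $\alpha_i=\alpha-2\lfloor\log_2i\rfloor$. Call $y$ *good* for a list $(z_j,\dots,z_{2j-1})$ if $F(z_i,y)\ge\alpha_i$ for each of its entries. We construct a procedure $A_j$ that finds a good point for any such list. Applied to $a_1,\dots,a_k$, the procedure $A_k$ gives (9).

The procedure $A_1$ returns $\rho(z_1)$.

Now let a list $(z_{j+1},\dots,z_{2j+1})$ be given. Put $p=z_{2j}$, $q=z_{2j+1}$, $\beta=\alpha_j$ and $x_t=u_{pq}(t)$. For any $t$, the procedure $A_j$ supplies a point $y_t$ good for $(x_t,z_{j+1},\dots,z_{2j-1})$. By (1),

$$F(p,y_t)\ge\beta\quad\text{or}\quad F(q,y_t)\ge\beta.$$

The first inequality holds at $t=0$ and the second at $t=N$. With $n+2$ calls to $A_j$, binary search finds $t$ such that $c=y_t$ and $d=y_{t+1}$ satisfy $F(p,c)\ge\beta$ and $F(q,d)\ge\beta$.

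Both $F(x_t,c)$ and $F(x_t,d)$ are at least $\beta-1$. By (2) and (1), every point $w_s=v_{cd}(s)$ satisfies

$$\max\{F(p,w_s),F(q,w_s)\}\ge\beta-1.$$

A second binary search finds $s$ with $F(p,w_s)\ge\beta-1$ and $F(q,w_{s+1})\ge\beta-1$. Then $F(q,w_s)\ge\beta-2$.

By (2), $w_s$ also inherits from $c$ and $d$ the inequalities for $z_{j+1},\dots,z_{2j-1}$. Since $\alpha_{2j}=\alpha_{2j+1}=\beta-2$, the procedure $A_{j+1}$ may return $w_s$. □

**Theorem 3.** *INTERSECTION belongs to PLS, whether the data are black boxes or Boolean circuits. In the black-box setting, every deterministic algorithm for it needs at least $n^{(1-o(1))\log_2n}$ queries in the worst case.*

*Proof.* We turn the recursion into a local search, in the manner of [7]. Run $A_k$, checking every use of the hypotheses of Lemma 3. A failed check is a solution.

At a call to $\rho$, the stack contains one frame for each of $A_k,\dots,A_2$. A frame records:

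- the number $\kappa\in\{0,\dots,n+1\}$ of completed recursive calls;
- the current search interval $[l,r]$;
- the points $y_l$ (if $\kappa\ge1$) and $y_r$ (if $\kappa\ge2$).

The frames determine all argument lists from the top down. Call a stack *valid* if each frame has the following properties. Its interval is $[0,N]$ when $\kappa\le2$, and is a subinterval of length $2^{n+2-\kappa}$ otherwise. Its stored points are good for their lists, with $F(p,y_l)\ge\beta$ and $F(q,y_r)\ge\beta$.

Validity can be checked in polynomial time, and the proof of Lemma 3 uses nothing else about the past. From a valid stack, polynomially many steps therefore lead either to a solution or to the next valid stack. Read the counters $\kappa$ as the digits of a number in base $n+2$, with that of $A_k$ most significant. Passing to the next stack increases this number.

Take this number as the potential. Let $g$ send a valid stack to the next one, or to itself if a solution appears first. Give invalid strings the potential $-1$ and send them to the initial stack. Every local optimum now yields a solution.

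For the lower bound put $k=n$ and $H=8\lceil\log_2n\rceil$. Use Theorem 2 with $h=\lfloor\log_2n\rfloor$ and with $n-\lceil\log_2H\rceil$ in place of $n$. Replace $F$ by $\lfloor HF\rfloor$, sample the paths at $\lambda=t/N$, and take $\alpha=H$. Conditions (1) and (2) persist, and each step changes the payoff by at most $1$.

Consider a deterministic algorithm making at most $n^{\log_2n}$ queries. Answer its queries from this game, answering repeated queries as before. Give each returned point an unused $n$-bit name; for large $n$ there are enough names. Interpret a name invented by the algorithm as $a_1$ or as $\rho(a_1)$, according to its type.

Make also the $O(n)$ queries that verify the output. The answers extend to complete tables, so the verification must succeed. It cannot exhibit a defect or a poor response. Hence it exhibits (9), which gives $\min_iF(a_i,y)\ge3/4$ in the original game. Theorem 2 now gives the bound. □

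### The saddle-value problem

**Theorem 4.** *SADDLE-VALUE always has a solution.*

*Proof.* Suppose there is no solution. Put

$$\bar\gamma=\min_xF(x,\rho(x)),\qquad\bar\eta=\max_yF(\sigma(y),y),\qquad e=4\lceil\log_2n\rceil.$$

Then $\beta:=\bar\gamma-e>\bar\eta+e$. Say that $(x,y)$ *dominates* $(x',y')$ if

$$F(x',y)\ge\beta\quad\text{or}\quad F(x,y')<\beta.$$

Comparing $F(x',y)$ with $\beta$ shows that of any two pairs, equal or not, one dominates the other. So every nonempty set of pairs has a member dominating at least half of the set. Choosing such members repeatedly, we obtain a set $Z$ of at most $2n+1\le n^2$ pairs such that every pair is dominated by a member of $Z$.

Lemma 3 gives $y'$ with $F(x,y')\ge\bar\gamma-e=\beta$ for all $(x,y)\in Z$. The same lemma, with the players exchanged and the sign of $F$ reversed, gives $x'$ with $F(x',y)\le\bar\eta+e<\beta$ for all $(x,y)\in Z$. No member of $Z$ dominates $(x',y')$, a contradiction. □

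The halving step is the classical bound for dominating sets in tournaments. Small sets of strategies play a similar role in [14].

For the next theorem we use three known results. Here $T_2$ denotes Buss's bounded arithmetic, with symbols for the input tables. It allows induction for all formulas whose quantifiers range over strings of polynomial length.

(a) If $T_2$ proves that a black-box problem has a solution for all large $n$, then no PPAD-complete problem reduces to it. Indeed, such a proof translates into constant-depth Frege proofs of size $2^{n^{O(1)}}$ [12], and reductions preserve the existence of these [2]. But the bijective pigeonhole principle, whose search problem lies in PPAD, has no such proofs [13], [16].

(b) $T_2$ proves that every tournament on $M$ vertices has a dominating set of size $O(\log M)$ [8].

(c) In the black-box setting, PLS is not contained in PPAD, or even in the larger class PPA [2].

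**Theorem 5.** *Under black-box reductions:*

(i) *local search reduces to SADDLE-VALUE, but not conversely;*

(ii) *SADDLE-VALUE does not reduce to Brouwer's problem;*

(iii) *Brouwer's problem reduces neither to SADDLE-VALUE nor to INTERSECTION.*

*Proof.* (i) Consider the ordering problem studied in [3]. Its data are a relation $\prec$ and a mapping $s$ on $V=\{0,1\}^r$. A solution is either an element $z$ for which $z\prec s(z)$ fails, or at most three elements showing that $\prec$ is not a strict linear order.

Local search reduces to this problem. Order the strings by potential, break ties lexicographically, and take $s=g$.

We reduce the ordering problem to SADDLE-VALUE by playing $r$ copies of the game of naming the larger element. Put $n=r^2$, $C=D=V^r$, and

$$F(x,y)=\#\{i\mid x_i\prec y_i\},\qquad\rho(x)=(s(x_i))_i,\qquad\sigma(y)=y.$$

For either player, the path from $a$ to $b$ changes one coordinate at a time. It first changes the coordinates with $a_i\prec b_i$, then the others, and then stays at $b$. Each step changes $F$ by at most $1$.

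If $\prec$ is a linear order, each point of the path is coordinatewise at least $a$ or coordinatewise at least $b$, and (1) and (2) follow. Hence any defect exhibits a failure of the order axioms in one coordinate. For large $r$ we have $8\lceil\log_2n\rceil<r$. A pair satisfying (10) then has a coordinate at which $x_i\prec s(x_i)$ fails or $y_i\prec y_i$ holds. This completes the reduction.

It is known that the ordering problem does not reduce to local search (cf. [2], [3]). We recall the argument. Call a set of query answers *admissible* if the elements mentioned can be linearly ordered in agreement with the answers, with $z\prec s(z)$ wherever $s(z)$ is specified. An admissible set of polynomial size can be extended to answer any further query, by using a new largest element for a new value of $s$.

Given a reduction, choose a string $w$ and an admissible computation of $\varphi(w)$ with the largest possible result. Extend its answers admissibly so as to compute $g(w)$ and $\varphi(g(w))$, and to compute and check the solution attached to $w$. By maximality, $w$ is a local optimum. But an admissible set exhibits no solution, a contradiction.

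So SADDLE-VALUE does not reduce to local search either.

(ii) This follows from (i) and (c).

(iii) The proof of Theorem 4 can be carried out in $T_2$ for all large $n$. The numbers $\bar\gamma$ and $\bar\eta$ exist by bounded minimization. The domination relation contains a tournament, obtained by breaking ties lexicographically. By (b), there is a set $Z$ of size $O(n)\le n^2$.

Lemma 3, for $k\le n^2$, is an induction on the statement that every list $(z_j,\dots,z_{2j-1})$ has a good point. Such a list has at most $n^3$ bits, so this statement is bounded. So are the invariants of the two binary searches.

By (a), Brouwer's problem does not reduce to SADDLE-VALUE. Finally, INTERSECTION reduces to SADDLE-VALUE by Theorem 3 and (i). □

*Remark 2.* The separations in Theorem 5 concern black boxes. For circuits, Theorem 3 shows that INTERSECTION is not PPAD-hard unless PPAD $\subset$ PLS. The hardness in Theorem 5(i) comes from the passage from a few strategies to all of them. The hardness in Theorem 2 is already present in the finite intersection lemma.

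*Remark 3.* Without affinity, Lemma 3 uses $(n+2)^{k-1}$ responses, while our lower bound is only quasi-polynomial. We have not been able to close this gap.

## 5. Multipliers by minimax

Consider a system of inequalities

$$g_j(x)<\alpha\qquad(j\in I),\qquad x\in C,\tag{11}$$

where $I$ is arbitrary and $g_j:C\to[0,1]$. Suppose that any two points of $C$ are joined by a given path along which every convex combination of the $g_j$ is quasiconvex and $2^n$-Lipschitz.

An oracle either confirms that a point solves (11) or returns the index of a violated inequality. An algorithm may call this oracle, evaluate the paths, and evaluate the functions whose indices it has received.

Given $a_1,\dots,a_k\in C$, we seek either a solution of (11) or multipliers $\mu_j\ge0$, supported on received indices and of sum one, such that

$$\sum_j\mu_jg_j(a_i)\ge\alpha-\varepsilon\qquad(i=1,\dots,k).\tag{12}$$

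Such multipliers prove that no lottery on the $a_i$ keeps the expectation of every $g_j$ below $\alpha-\varepsilon$.

**Corollary 2.** *Under these assumptions, a solution of* (11) *or multipliers satisfying* (12) *can always be found. For fixed $\varepsilon\in(0,1/2)$, as $k,n\to\infty$ with $\log k=n^{o(1)}$, the optimal worst-case number of calls is $n^{(1+o(1))\log_2k}$, with or without randomization.*

*Proof.* Let $D$ be the set of finitely supported probability vectors on $I$, and put $F(x,\mu)=\sum_j\mu_jg_j(x)$. This is an affine path game. Run the algorithm of Theorem 1, taking $\rho(x)$ to be the unit vector of the returned index, and stop if the oracle confirms a solution. That algorithm evaluates $F$ only at responses, so the upper bound follows.

For the lower bound take the game of Theorem 2 with $h=\lfloor\log_2k\rfloor$, and put $I=D$, $g_y(x)=y(x)$ and $\alpha=1$. The system has no solution, and $\rho$ is an oracle of the required kind. Within the number of calls allowed in Theorem 2, all received functions satisfy (7) with probability at least $31/32$. In that event no combination of them satisfies (12). □
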